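# On the spectrum of augmented Lagrangian matrices: exact eigenvalue ranges and a trace formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonsingular symmetric $2\times2$ block matrix $\mathcal K$ whose (2,2) block is zero, and the matrix $\mathcal K(\gamma)$ obtained by adding $\gamma BB^T$ to its (1,1) block $A$. Golub and Greif analyzed the spectrum for large $\gamma$ and positive definite $A$, by way of a congruent direct sum of small blocks. We treat $\mathcal K(\gamma)$ itself, for every $\gamma\ge0$ and every symmetric $A$. Given the block sizes and the eigenvalues of $\mathcal K$, we determine the exact range of each eigenvalue of $\mathcal K(\gamma)$. We also obtain sharp two-sided bounds on the products of its $k$ largest positive, or $k$ most negative, eigenvalues. These follow from a trace formula in which $\mathcal K$ enters through a kernel independent of $\gamma$. Upper bounds on the condition number are given, with cases of equality. For positive semidefinite $A$ we determine the condition number within a factor of 4, and show that increasing $\gamma$ cannot reduce it below $\sqrt3/2$ times its value. Both constants are best possible.

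**Key words.** indefinite linear systems, augmented Lagrangian, spectrum, condition number, majorization, trace formula

**AMS subject classifications.** 15A42, 65F35, 65F10

## 1. Introduction

Equality-constrained minimization and mixed discretizations of PDEs lead to linear systems with the matrix

$$\mathcal K=\begin{pmatrix}A&B\\B^T&0\end{pmatrix},$$

where $A$ is $n\times n$ and $B$ is $n\times p$. The augmented Lagrangian approach replaces such a system by an equivalent one with the matrix

$$\mathcal K(\gamma)=\begin{pmatrix}A+\gamma BB^T&B\\B^T&0\end{pmatrix}.$$

Let $P=\operatorname{diag}(0,I_p)$. Since $\mathcal K(\gamma)=\mathcal K+\gamma\mathcal KP\mathcal K$ and $P\mathcal KP=0$, we have Fletcher's identity [7]

$$\mathcal K(\gamma)^{-1}=\mathcal K^{-1}-\gamma P.\tag{1.1}$$

From it Golub and Greif [8] deduced that $\kappa_2(\mathcal K(\gamma))/\gamma^2\to\|B\|^2$ as $\gamma\to\infty$, and that

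$$\kappa_2(\mathcal K(\gamma))\le\big(\|\mathcal K\|+\gamma\|B\|^2\big)\big(\|\mathcal K^{-1}\|+\gamma\big).\tag{1.2}$$

Their spectral analysis assumes that $A$ is positive definite. Then $\mathcal K(\gamma)$ is congruent to a matrix $T(\gamma)$ that is a direct sum of an identity and of blocks

$$\begin{pmatrix}1+\gamma\sigma_i^2&\sigma_i\\ \sigma_i&0\end{pmatrix},\tag{1.3}$$

where $\sigma_1^2\ge\dots\ge\sigma_p^2>0$ are the nonzero eigenvalues of $BB^Tx=\sigma^2Ax$. Lemma 2.6 of [8] approximates $\kappa_2(T(\gamma))$ for large $\gamma$ and shows that the negative eigenvalues of $T(\gamma)$ cluster near $-1/\gamma$. Congruence does not preserve eigenvalues, and the similar behavior of the spectrum of $\mathcal K(\gamma)$, also for singular or indefinite $A$, is reported there on the basis of experiments.

Intervals containing the spectrum of a saddle-point matrix are given by Rusten and Winther [15] and Axelsson and Neytcheva [2], and for indefinite $A$ by Gould and Simoncini [10]. Augmentation is studied further in [9], and the augmented Schur complement for large $\gamma$ in [14]. The closest works are by Estrin and Greif [5], who bound the condition number of the augmented matrix when $A$ has nullity $p$, and by Bradley and Greif [3], who use (1.1) to bound the positive eigenvalues of $\mathcal K$ from below when $A$ is semidefinite. To our knowledge, the set of values that an eigenvalue can take after augmentation has not been determined.

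**Scope of this paper.** We show that direct sums of blocks of orders one and two are the extreme cases for the spectrum of $\mathcal K(\gamma)$, for every symmetric $A$ and every $\gamma\ge 0$. Given $n$, $p$ and the spectrum of $\mathcal K$, Theorem 2.4 gives the exact range of each eigenvalue of $\mathcal K(\gamma)$. Theorem 2.8 bounds the eigenvalues jointly, with two explicit matrices that are extremal for all $\gamma$ at once. It rests on the trace formula of Theorem 2.7. We then sharpen (1.2), and prove that for positive semidefinite $A$ it never overestimates by more than a factor of 4.

**Assumptions throughout.**

- All data are real, $A$ is symmetric, $1\le p\le n$, and $\mathcal K$ is nonsingular. Definiteness of $A$ is assumed only where stated.
- $\gamma\ge0$, norms are 2-norms, and $C=BB^T$.
- $i_+(X)$ is the number of positive eigenvalues of a symmetric matrix $X$, and $t_+=\max(t,0)$.

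Section 2 deals with the spectrum and section 3 with the condition number. Examples are given in section 4 and conclusions in section 5.

## 2. The spectrum of the augmented Lagrangian matrix

Let $\mathcal K$ have $n_+$ positive and $n_-$ negative eigenvalues, so that $n_++n_-=n+p$. Its quadratic form vanishes on the range of $P$, and hence $p\le n_\pm\le n$. By (1.1), $\mathcal K(\gamma)$ is always nonsingular, so it has the same inertia. We write

$$\lambda_1(\gamma)\ge\dots\ge\lambda_n(\gamma)\ge0,\qquad \nu_1(\gamma)\ge\dots\ge\nu_n(\gamma)\ge0$$

for its positive eigenvalues and for the moduli of its negative eigenvalues, each list padded with zeros to length $n$. We put $\lambda_i=\lambda_i(0)$ and $\nu_i=\nu_i(0)$.

### 2.1. Block diagonal models

For $\lambda,\nu\ge0$, let $\Phi(\lambda,\nu)\ge0\ge-\Psi(\lambda,\nu)$ be the roots of

$$z^2-(\lambda-\nu+\gamma\lambda\nu)z-\lambda\nu=0.\tag{2.1}$$

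These are the eigenvalues, after augmentation, of a $2\times2$ saddle-point matrix with eigenvalues $\lambda$ and $-\nu$. The block (1.3) is the case $\lambda-\nu=1$, $\lambda\nu=\sigma_i^2$. Note that $\Phi(\lambda,0)=\lambda$, $\Psi(0,\nu)=\nu$ and $\Phi(0,\nu)=\Psi(\lambda,0)=0$.

To build a *model* of $\mathcal K$, choose $p$ disjoint *pairs* $(\lambda,\nu)$, each formed from a positive and a negative eigenvalue. Call the other $n-p$ eigenvalues *singles*. Take the direct sum of the singles and the blocks

$$\begin{pmatrix}\lambda-\nu&\sqrt{\lambda\nu}\\ \sqrt{\lambda\nu}&0\end{pmatrix}.$$

After a symmetric permutation, this is a saddle-point matrix with the block sizes and the spectrum of $\mathcal K$, and with $A$ and $C$ diagonal. Augmentation leaves the singles fixed and replaces each pair by $\Phi(\lambda,\nu)$ and $-\Psi(\lambda,\nu)$.

**Lemma 2.1.** *For $\lambda,\nu>0$ we have*

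$$\lambda\le\Phi\le\lambda+\gamma\lambda\nu,\qquad \frac1\nu+\Big(\gamma-\frac1\lambda\Big)_+\le\frac1\Psi\le\frac1\nu+\gamma.\tag{2.2}$$

*With $D=\Phi+\Psi$, $\partial_1=\lambda\,\partial/\partial\lambda$ and $\partial_2=\nu\,\partial/\partial\nu$,*

$$\partial_1\log\Phi=\frac{\Phi+\nu}{D},\quad \partial_2\log\Phi=\frac{\Phi-\lambda}{D},\quad \partial_1\log\Psi=\frac{\Psi-\nu}{D},\quad \partial_2\log\Psi=\frac{\Psi+\lambda}{D},$$

$$\partial_1\partial_2\log\Phi=-\partial_1\partial_2\log\Psi=\frac{2\gamma\lambda^2\nu^2}{D^3}.\tag{2.3}$$

*In particular, on $[0,\infty)^2$ the function $\Phi$ is nondecreasing in both arguments, while $\Psi$ is nonincreasing in $\lambda$ and nondecreasing in $\nu$.*

*Proof.* Equation (2.1) reads $(\Phi-\lambda)(\Phi+\nu)=\gamma\lambda\nu\Phi$, which gives the bounds on $\Phi$. The bounds on $1/\Psi=\Phi/(\lambda\nu)$ follow from these and from $\Phi\ge\lambda-\nu+\gamma\lambda\nu$.

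Differentiating (2.1) gives $D\,\partial_1\Phi=\Phi^2+\nu\Phi$ and $D\,\partial_2\Phi=\Phi^2-\lambda\Phi$. The derivatives of $\log\Psi$ follow from $\Phi\Psi=\lambda\nu$. Finally, put $e=\gamma\lambda\nu-\lambda-\nu$. Then $D^2=e^2+4\gamma\lambda^2\nu$, $\partial_2\log\Phi=\frac12+\frac e{2D}$ and $\partial_1e=e+\nu$. Hence $\partial_1(e/D)=4\gamma\lambda^2\nu^2/D^3$. ∎

### 2.2. The range of each eigenvalue

For $c>0$ define

$$L^+_\gamma(c)=A-cI+(c^{-1}+\gamma)C,\qquad L^-_\gamma(c)=-A-cI+(c^{-1}-\gamma)C.$$

Eliminating the (2,2) block of $\pm\mathcal K(\gamma)-cI$, which is $-cI_p$, shows that

$$\#\{k:\lambda_k(\gamma)>c\}=i_+(L_\gamma^+(c)),\qquad \#\{k:\nu_k(\gamma)>c\}=i_+(L_\gamma^-(c)).\tag{2.4}$$

The equations $a=\lambda-\nu$, $s=\lambda\nu$ identify the half-plane $s\ge0$ with the quadrant $\lambda,\nu\ge0$. We may therefore regard $\lambda,\nu,\Phi,\Psi$ as continuous functions of $(a,s)$. By (2.1),

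$$\Phi>c\iff a-c+(c^{-1}+\gamma)s>0,\qquad \Psi>c\iff -a-c+(c^{-1}-\gamma)s>0.\tag{2.5}$$

The case $\gamma=0$ describes the sets $\{\lambda>c\}$ and $\{\nu>c\}$. All four sets are thus cut out by affine inequalities, a fact on which the rest of this section depends.

For $x\ne0$ let $a(x)=x^TAx/x^Tx$ and $s(x)=x^TCx/x^Tx$. Write $\lambda(x),\nu(x),\Phi(x),\Psi(x)$ for the values of the four functions at this point. The next result is a form of Duffin's minimax principle [4].

**Lemma 2.2.** *For $1\le k\le n$,*

$$\lambda_k(\gamma)=\max_{\dim V=k}\ \min_{0\ne x\in V}\Phi(x)=\min_{\operatorname{codim}V=k-1}\ \max_{0\ne x\in V}\Phi(x).$$

*The same holds for $\nu_k(\gamma)$ with $\Psi$ in place of $\Phi$.*

*Proof.* All the quantities are nonnegative. By (2.4) and (2.5), each exceeds a given $c>0$ exactly when $i_+(L^+_\gamma(c))\ge k$, or, for the second statement, when $i_+(L^-_\gamma(c))\ge k$. ∎

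Let $\mathcal S$ be the set of all saddle-point matrices of the form in section 1 that have the block sizes and the spectrum of $\mathcal K$.

**Lemma 2.3.** *For fixed $\gamma$, the set of vectors $(\lambda_1(\gamma),\dots,\lambda_n(\gamma),\nu_1(\gamma),\dots,\nu_n(\gamma))$ produced by the members of $\mathcal S$ is connected.*

*Proof.* Let $\Lambda$ be the diagonal matrix of eigenvalues of $\mathcal K$, with the positive ones first. By (1.1), the spectra in question are those of $(\Lambda^{-1}-\gamma\Pi)^{-1}$, where $\Pi$ ranges over the orthogonal projectors of rank $p$ with $\Pi\Lambda\Pi=0$. The ranges of these projectors are exactly the ranges of the matrices

$$|\Lambda|^{-1/2}\begin{pmatrix}Q_+\\Q_-\end{pmatrix},$$

where $Q_\pm$ consists of the first $p$ columns of an orthogonal matrix of order $n_\pm$. Changing the sign of a row of $Q_\pm$ does not change the spectrum. We may therefore take these orthogonal matrices in the connected groups $SO(n_\pm)$. ∎

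Put $\hat\lambda_i=\lambda_i$ and $\hat\nu_i=\nu_i$ for $i\le p$, and $\hat\lambda_i=\hat\nu_i=0$ for $i>p$.

**Theorem 2.4.** *For every $\gamma\ge0$,*

$$\max_{k\le i\le n_+}\Phi(\lambda_i,\nu_{n+k-i})\ \le\ \lambda_k(\gamma)\ \le\ \min_{1\le i\le k}\Phi(\lambda_i,\hat\nu_{k+1-i}),\qquad 1\le k\le n_+,\tag{2.6}$$

$$\max_{k\le j\le n_-}\Psi(\hat\lambda_{j-k+1},\nu_j)\ \le\ \nu_k(\gamma)\ \le\ \min_{1\le j\le k}\Psi(\lambda_{n-k+j},\nu_j),\qquad 1\le k\le n_-.\tag{2.7}$$

*Each bound is attained by a model, and every value between the two bounds is attained by a member of $\mathcal S$.*

*Proof.* We use Weyl's subspace intersection argument. By Lemma 2.2 with $\gamma=0$, there is a subspace $U_i$ of dimension $i$ on which $\lambda(x)\ge\lambda_i$, and a subspace $U_i'$ of codimension $i-1$ on which $\lambda(x)\le\lambda_i$. Let $V_j$ and $V_j'$ be the corresponding subspaces for $\nu$. Lemmas 2.1 and 2.2 now give the following.

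- If $i+j=n+k$, then $\dim(U_i\cap V_j)\ge k$, so $\lambda_k(\gamma)\ge\Phi(\lambda_i,\nu_j)$.
- If $i+j=k+1$, then $\operatorname{codim}(U_i'\cap V_j')\le k-1$, so $\lambda_k(\gamma)\le\Phi(\lambda_i,\nu_j)$.
- If $j-i=k-1$, then $\dim(U_i'\cap V_j)\ge k$, so $\nu_k(\gamma)\ge\Psi(\lambda_i,\nu_j)$.
- If $i-j=n-k$, then $\operatorname{codim}(U_i\cap V_j')\le k-1$, so $\nu_k(\gamma)\le\Psi(\lambda_i,\nu_j)$.

The subspace $\ker B^T$ has codimension $p$, and on it $\Phi(x)=\lambda(x)$ and $\Psi(x)=\nu(x)$. We may use it in place of $V_j'$ in the second item when $j>p$, and in place of $U_i'$ in the third when $i>p$. This proves (2.6) and (2.7).

Each bound is taken over a list of terms, and no eigenvalue of $\mathcal K$, counted with multiplicity, occurs twice in one list. The terms divide as follows.

| Bound | Both arguments nonzero | One argument zero |
|---|---|---|
| (2.6), lower | $(p-k+1)_+$ | $\min(n_+-k+1,\ n_+-p)$ |
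| (2.6), upper | $\min(k,p)$ | $(k-p)_+$ |
| (2.7), lower | $\min(n_--k+1,\ p)$ | $(n_--k+1-p)_+$ |
| (2.7), upper | $(k-n_-+p)_+$ | $\min(k,\ n_--p)$ |

Declare the terms of the first kind to be pairs, and the eigenvalues in the terms of the second kind to be singles. This fixes $d\le p$ pairs, together with at most $n_+-p$ positive singles in (2.6), or at most $n_--p$ negative singles in (2.7). At least $p-d$ eigenvalues of each sign remain, so the choice extends to a model.

In the augmented model, the terms of the list occur among the $\lambda_i(\gamma)$ or the $\nu_i(\gamma)$, respectively. An upper bound has $k$ terms, so the $k$th of these numbers is at least that bound. A lower bound has $n_\pm-k+1$ terms, so the $k$th number is at most that bound. Equality follows in each case, and Lemma 2.3 supplies the intermediate values. ∎

The clustering statement of [8, Lemma 2.6] now holds for $\mathcal K(\gamma)$ in quantitative form. With $r=n_--p$, (2.7) and (2.2) give

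$$\gamma+\frac1{\nu_{k-r}}-\frac1{\lambda_{n_+}}\le\frac1{\nu_k(\gamma)}\le\gamma+\frac1{\nu_k}\qquad(r<k\le n_-),$$

and $\nu_{k+p}\le\nu_k(\gamma)\le\nu_k$ for $k\le r$. Exactly $p$ negative eigenvalues are therefore asymptotic to $-1/\gamma$.

### 2.3. A trace formula

For a model, the number of pairs with $\lambda>\alpha$ and $\nu>\beta$, as a function of $(\alpha,\beta)$, determines the pairs, and hence the spectrum for all $\gamma$. We now construct a substitute for this count when $A$ and $C$ do not commute.

For nonsingular symmetric $n\times n$ matrices $X$ and $Y$, let $\tau_1,\dots,\tau_n$ be the eigenvalues of $Y^{-1}X$, with $|\arg\tau_j|\le\pi$. Define

$$\theta(X,Y)=\frac1\pi\sum_{j=1}^n|\arg\tau_j|,\qquad q(X,Y)=\frac{i_+(X)+i_+(Y)-\theta(X,Y)}2.$$

The function $q$ is continuous on nonsingular pairs. For diagonal $X$ and $Y$ it counts the positions in which both are positive.

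**Lemma 2.5.** *We have*

$$\big(i_+(X)+i_+(Y)-n\big)_+\le q(X,Y)\le\min\{i_+(X),i_+(Y)\}.$$

*If $X+Y$ is nonsingular, then also $q(X,Y)\le i_+(X+Y)$.*

*Proof.* Let $m_+$ and $m_-$ be the numbers of real positive and real negative $\tau_j$. Then $m_-\le\theta\le n-m_+$.

As $t$ runs from $0$ to $\infty$, the integer $i_+(X+tY)$ moves from $i_+(X)$ to $i_+(Y)$. It can change only across a point $t=-\tau_j$. The change is at most the nullity of $X+tY$ there, which is at most the algebraic multiplicity of $\tau_j$. Hence $m_-\ge|i_+(X)-i_+(Y)|$, which gives the upper bound.

If $X+Y$ is nonsingular, splitting the path at $t=1$ gives $m_-\ge i_+(X)+i_+(Y)-2i_+(X+Y)$. This is the last assertion. The path $X-tY$ gives $m_+\ge|i_+(X)+i_+(Y)-n|$, and hence the lower bound. ∎

The next lemma uses the trace of the Weyl functional calculus of Anderson [1], smoothed so that it becomes an ordinary function. Formulas for this calculus in terms of the roots of a pencil are known; see [13] and the references there. The use of integrals of log-determinants follows Heinävaara [11], where the real case of (2.10) below also appears.

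Let $\rho$ be a smooth probability density with compact support in $(0,\varepsilon)^2$. Let $\mathbb E$ denote the average over $(u,v)$ with density $\rho$. For an affine function $\ell(a,s)=c_0+c_1a+c_2s$, put

$$\ell[u,v]=c_0I+c_1(A+uI)+c_2(C+vI).$$

If $\ell$ is nonconstant, this matrix is nonsingular for almost all $(u,v)$.

**Lemma 2.6.** *There is a smooth function $w(a,s)$, with compact support in $\{s>0\}$, such that*

$$\int_{\ell>0}w=\mathbb E\,i_+(\ell[u,v]),\qquad \int_{\ell_1>0,\ \ell_2>0}w=\mathbb E\,q(\ell_1[u,v],\ell_2[u,v])\tag{2.8}$$

*whenever $\ell,\ell_1,\ell_2$ are affine, $\ell$ is nonconstant, and the gradients of $\ell_1$ and $\ell_2$ are linearly independent.*

*Proof.* The function $h(\xi,\eta)=\operatorname{tr}\exp(-\mathrm i(\xi A+\eta C))$ is entire. Since $\|e^Z\|\le\exp\lambda_{\max}((Z+Z^*)/2)$, it satisfies

$$|h(\xi,\eta)|\le n\exp\big(\|A\|\,|\operatorname{Im}\xi|+\|C\|(\operatorname{Im}\eta)_+\big).$$

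The exponent is the support function of the rectangle $[-\|A\|,\|A\|]\times[0,\|C\|]$, evaluated at $(\operatorname{Im}\xi,\operatorname{Im}\eta)$. By the Paley–Wiener–Schwartz theorem [12, Theorem 7.3.1], an entire function with such a bound is the Fourier transform of a distribution supported in that rectangle.

Let $w$ be the convolution of this distribution with $\rho$. It is smooth, has compact support in $\{s>0\}$, and has the Fourier transform

$$\mathbb E\operatorname{tr}\exp\big(-\mathrm i\xi(A+uI)-\mathrm i\eta(C+vI)\big).$$

Restrict this transform to a line through the origin. It shows that the image of $w\,da\,ds$ under $\ell$ is the averaged eigenvalue counting measure of $\ell[u,v]$. That image has a bounded density with compact support. Consequently

$$\int g(\ell)\,w=\mathbb E\operatorname{tr}g(\ell[u,v])\tag{2.9}$$

for every locally integrable Borel function $g$. This includes the first identity in (2.8).

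For the second we use

$$\frac2{\pi^2}\int_0^\infty\log\left|\frac{\tau+t}{\tau-t}\right|\frac{dt}t=1-\frac2\pi|\arg\tau|\qquad(\tau\in\mathbb C,\ \tau\ne0).\tag{2.10}$$

To verify this, scale to $\tau=e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi$, and use the symmetry $t\mapsto1/t$. The integral becomes

$$4\sum_{j\ge0}\frac{\cos((2j+1)\vartheta)}{(2j+1)^2}=\pi\Big(\frac\pi2-|\vartheta|\Big).$$

The integrand has constant sign, so the integral of its absolute value is at most $\pi^2/2$. This justifies both exchanges of integration below.

Put $X=\ell_1[u,v]$ and $Y=\ell_2[u,v]$. Apply (2.10) with $\tau=\ell_1/\ell_2$, then (2.9) with $g=\log|\cdot|$ and $\ell=\ell_1\pm t\ell_2$, and then (2.10) to each $\tau_j$:

$$\begin{aligned}\int\operatorname{sgn}\ell_1\,\operatorname{sgn}\ell_2\;w&=\frac2{\pi^2}\int_0^\infty\left(\int\log\left|\frac{\ell_1+t\ell_2}{\ell_1-t\ell_2}\right|w\right)\frac{dt}t\\&=\frac2{\pi^2}\int_0^\infty\mathbb E\log\left|\frac{\det(X+tY)}{\det(X-tY)}\right|\frac{dt}t=\mathbb E\,[\,n-2\theta(X,Y)\,].\end{aligned}$$

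Almost everywhere, the indicator of $\{\ell_1>0,\ell_2>0\}$ equals $\frac14(1+\operatorname{sgn}\ell_1)(1+\operatorname{sgn}\ell_2)$. By (2.9), $\int w=n$ and $\int\operatorname{sgn}\ell_1\,w=\mathbb E[2i_+(X)-n]$, and similarly for $\ell_2$. Adding the four terms gives $\mathbb E\,q(X,Y)$. ∎

We do not claim that $w$ is nonnegative. By Lemma 2.5, however, its integrals over the wedges in (2.8) obey the Fréchet–Hoeffding bounds of a positive measure, and this is all we need.

For $\alpha,\beta>0$ such that $\alpha$ and $-\beta$ are not eigenvalues of $\mathcal K$, define

$$N(\alpha,\beta)=q\big(L_0^+(\alpha),L_0^-(\beta)\big).$$

This function does not depend on $\gamma$. Also let $N_+(\alpha)=\#\{i:\lambda_i>\alpha\}$ and $N_-(\beta)=\#\{j:\nu_j>\beta\}$.

**Theorem 2.7.** *For almost all $(\alpha,\beta)\in(0,\infty)^2$,*

$$\big(N_+(\alpha)+N_-(\beta)-n\big)_+\le N(\alpha,\beta)\le\min\{N_+(\alpha),N_-(\beta),p\}.\tag{2.11}$$

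*Let $f\in C^2(\mathbb R)$ vanish near $0$, and put $F(\alpha,\beta)=f(\Phi(\alpha,\beta))+f(-\Psi(\alpha,\beta))$. Then, for every $\gamma\ge0$,*

$$\operatorname{tr}f(\mathcal K(\gamma))-\operatorname{tr}f(\mathcal K)=\int_0^\infty\!\!\int_0^\infty\frac{\partial^2F}{\partial\alpha\,\partial\beta}\,N(\alpha,\beta)\,d\alpha\,d\beta.\tag{2.12}$$

*Proof.* The matrix

$$L_0^+(\alpha)+L_0^-(\beta)=(\alpha+\beta)\big((\alpha\beta)^{-1}C-I\big)$$

has at most $p$ positive eigenvalues and is nonsingular for almost all $(\alpha,\beta)$. So (2.11) follows from Lemma 2.5 and (2.4).

On the closed quadrant, the discriminant of (2.1) vanishes only at the origin, and $F$ vanishes near the origin. Hence $F$ is $C^2$ on the closed quadrant. Since $F(\lambda,0)=f(\lambda)$ and $F(0,\nu)=f(-\nu)$, we have

$$f(\Phi)+f(-\Psi)-f(\lambda)-f(-\nu)=\int_0^\infty\!\!\int_0^\infty\mathbf 1_{\{\lambda>\alpha,\ \nu>\beta\}}\frac{\partial^2F}{\partial\alpha\,\partial\beta}\,d\alpha\,d\beta.$$

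Regard this as an identity between functions of $(a,s)$, and integrate it against $w$.

On the left, write $f(\Phi)=\int_0^\infty f'(c)\mathbf 1_{\{\Phi>c\}}\,dc$. By (2.5) and (2.8),

$$\int f(\Phi)\,w=\int_0^\infty f'(c)\;\mathbb E\,i_+\big(L_\gamma^+(c)+(u+(c^{-1}+\gamma)v)I\big)\,dc.$$

As $\varepsilon\to0$, the average tends to $i_+(L^+_\gamma(c))$ for all but finitely many $c$. It is bounded by $n$, and it vanishes for large $c$ uniformly in $\varepsilon\le1$. By dominated convergence and (2.4), the limit is $\sum_kf(\lambda_k(\gamma))$. The other three terms are treated in the same way, and together they give the left side of (2.12).

On the right, the set $\{\lambda>\alpha,\nu>\beta\}$ is given by $\ell_1>0$ and $\ell_2>0$, where

$$\ell_1=a-\alpha+s/\alpha,\qquad \ell_2=-a-\beta+s/\beta.$$

These functions have independent gradients. By (2.8) and the continuity of $q$, the integral of $w$ over this set tends to $N(\alpha,\beta)$ for almost all $(\alpha,\beta)$. By Lemma 2.5 this integral lies in $[0,n]$, and for $\varepsilon\le1$ it vanishes outside a fixed bounded set. Dominated convergence gives the right side of (2.12). ∎

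### 2.4. Joint bounds

Two models play a special role.

- The *aligned* model has the pairs $(\lambda_i,\nu_i)$, $1\le i\le p$.
- The *reversed* model has the pairs $(\lambda_i,\nu_{n+1-i})$, $n_+-p<i\le n_+$.

We mark their eigenvalue lists after augmentation, sorted as before, with the superscripts $\mathrm{al}$ and $\mathrm{rev}$.

**Theorem 2.8.** *For every $\gamma\ge0$,*

$$\prod_{i=1}^k\lambda_i^{\mathrm{rev}}(\gamma)\le\prod_{i=1}^k\lambda_i(\gamma)\le\prod_{i=1}^k\lambda_i^{\mathrm{al}}(\gamma),\qquad1\le k\le n_+,$$

$$\prod_{i=1}^k\nu_i^{\mathrm{al}}(\gamma)\le\prod_{i=1}^k\nu_i(\gamma)\le\prod_{i=1}^k\nu_i^{\mathrm{rev}}(\gamma),\qquad1\le k\le n_-.$$

*Each of the four products ranges, over $\mathcal S$, through the whole interval between its bounds.*

*Proof.* For a model, $L_0^\pm$ are diagonal, so $N(\alpha,\beta)$ is the number of pairs with $\lambda>\alpha$ and $\nu>\beta$. For the aligned model this is the upper bound in (2.11), and for the reversed model it is the lower bound. Thus $N^{\mathrm{rev}}\le N\le N^{\mathrm{al}}$ almost everywhere.

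Let $\chi\in C^2(\mathbb R)$ be convex, nondecreasing, and zero near $-\infty$. Take $f(z)=\chi(\log z)$ for $z>0$, and $f(z)=0$ otherwise. Then $F=\chi(\log\Phi)$, and by Lemma 2.1

$$\partial_1\partial_2F=\chi''\cdot(\partial_1\log\Phi)(\partial_2\log\Phi)+\chi'\cdot\partial_1\partial_2\log\Phi\ge0.$$

Apply (2.12) to $\mathcal K$ and to the two models, all of which have the same $\operatorname{tr}f(\mathcal K)$. We obtain

$$\sum_{i\le n_+}\chi(\log\lambda_i^{\mathrm{rev}}(\gamma))\le\sum_{i\le n_+}\chi(\log\lambda_i(\gamma))\le\sum_{i\le n_+}\chi(\log\lambda_i^{\mathrm{al}}(\gamma)).$$

By mollification, this also holds for $\chi(t)=(t-t_0)_+$. For a nonincreasing finite list $(t_i)$,

$$\sum_{i\le k}t_i=\min_{t_0}\Big(kt_0+\sum_i(t_i-t_0)_+\Big),$$

and the first pair of inequalities follows.

For the second pair, take $f(z)=\chi(\log(-z))$ for $z<0$, and $f(z)=0$ otherwise. Now $F=\chi(\log\Psi)$. Lemma 2.1 gives $\partial_1\log\Psi\le0\le\partial_2\log\Psi$ and $\partial_1\partial_2\log\Psi\le0$, so $\partial_1\partial_2F\le0$. The two models therefore exchange roles.

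Both models belong to $\mathcal S$, so the last assertion follows from Lemma 2.3. ∎

The passage from (2.11) to these inequalities is the classical rearrangement argument for distributions with given marginals [16]. The conclusion is analogous to Fiedler's bounds for the determinant of a sum of Hermitian matrices [6].

## 3. The condition number

Throughout this section, $M=\|\mathcal K\|$, $R=\|\mathcal K^{-1}\|$ and $b=\|B\|$.

### 3.1. Upper bounds

**Corollary 3.1.** *For every symmetric $A$,*

$$\kappa_2(\mathcal K(\gamma))\le\frac{\Phi(M,b^2/M)}{\Psi(M,1/R)},\tag{3.1}$$

*and the right side is at most that of (1.2). If $p\ge2$ and $M/R\le b^2\le M^2$, there is a matrix with these values of $M,R,b$ for which equality holds for all $\gamma\ge0$.*

*Proof.* Let $c=\Phi(M,b^2/M)\ge M$. By (2.1), $c-M=\delta b^2$, where $\delta=\gamma+1/c-1/M$. In particular $\delta\ge0$. By (2.4), $L_0^+(M)$ is negative semidefinite, and hence so is

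$$L^+_\gamma(c)=L_0^+(M)+\delta(C-b^2I).$$

Thus $\lambda_1(\gamma)\le c$. Theorem 2.4 gives

$$\nu_1(\gamma)\le M\le c,\qquad \nu_{n_-}(\gamma)\ge\Psi(M,1/R),\qquad \lambda_{n_+}(\gamma)\ge1/R\ge\Psi(M,1/R).$$

This proves (3.1), and (2.2) gives the comparison with (1.2). For equality, take the model with one pair $(M,b^2/M)$, with $p-1$ pairs $(M,1/R)$, and with all singles equal to $M$. ∎

We next use the data of [8, Lemma 2.6] together with the eigenvalues of $A$. The resulting bound applies to $\mathcal K(\gamma)$ with no approximation and no undetermined factor. Bounds from such data without augmentation appear in [2]. For $a>0$ and $t\ge0$, let $\varphi(a,t)>0\ge-\psi(a,t)$ be the roots of $z^2-a(1+\gamma t)z-at$.

**Corollary 3.2.** *Let $A$ have eigenvalues $a_1\ge\dots\ge a_n>0$. Put $\mu=\psi(a_n,\sigma_p^2)$ if $n=p$, and $\mu=\min\{\psi(a_n,\sigma_p^2),a_n\}$ if $n>p$. Then*

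$$\kappa_2(\mathcal K(\gamma))\le\varphi(a_1,\sigma_1^2)/\mu.$$

*If $p\ge2$, this is the maximum over all matrices with the given $a_i$ and $\sigma_j$.*

*Proof.* For $t>0$ the two roots satisfy

$$1=\frac{a(1+\gamma t)}{\varphi}+\frac{at}{\varphi^2},\qquad 1=\frac{\psi^2}{at}+\frac\psi t+\gamma\psi.$$

So $\varphi$ and $\psi$ increase in both $a$ and $t$. With $t(x)=s(x)/a(x)$ we have $\Phi(x)=\varphi(a(x),t(x))$ and $\Psi(x)=\psi(a(x),t(x))\le\Phi(x)$. Moreover, $t(x)\le\sigma_1^2$ everywhere, and $t(x)\ge\sigma_p^2$ on a subspace of dimension $p=n_-$. Lemma 2.2 gives

$$\nu_1(\gamma)\le\lambda_1(\gamma)\le\varphi(a_1,\sigma_1^2),\qquad\nu_p(\gamma)\ge\psi(a_n,\sigma_p^2),\qquad\lambda_n(\gamma)\ge\max\{a_n,\nu_n(\gamma)\}.$$

The bound follows.

For equality take $A=\operatorname{diag}(a_i)$ and $C=\operatorname{diag}(a_it_i)$, where $(t_i)$ is a permutation of $(\sigma_1^2,\dots,\sigma_p^2,0,\dots,0)$. Choose $t_1=\sigma_1^2$. Choose $t_n=\sigma_p^2$ if $\mu=\psi(a_n,\sigma_p^2)$, and $t_n=0$ otherwise. ∎

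### 3.2. Lower bounds and the choice of $\gamma$

**Proposition 3.3.** *If $A$ is positive semidefinite, then for all $\gamma\ge\gamma'\ge0$,*

$$\kappa_2(\mathcal K(\gamma))\ge\tfrac14(M+\gamma b^2)(R+\gamma),\qquad\kappa_2(\mathcal K(\gamma))\ge\tfrac{\sqrt3}2\,\kappa_2(\mathcal K(\gamma')).\tag{3.2}$$

*Neither constant can be increased.*

*Proof.* Since $a(x)\ge0$, we have $\Phi(x)\ge\Psi(x)$. Hence $\|\mathcal K(\gamma)\|=\lambda_1(\gamma)\ge\max\{M,\gamma b^2\}$.

Write

$$\mathcal K^{-1}=\begin{pmatrix}G&H\\H^T&-Z\end{pmatrix}.$$

Then $AH=BZ$ and $B^TH=I$, so $Z=H^TAH$ is positive semidefinite. By (1.1), $R_\gamma:=\|\mathcal K(\gamma)^{-1}\|\ge\gamma$. We claim that

$$R_\gamma^2\ge R^2-R\gamma+\gamma^2\qquad(0\le\gamma<R).\tag{3.3}$$

If $-R$ is an eigenvalue of $\mathcal K^{-1}$, then $R_\gamma\ge R$ by (1.1), and (3.3) holds. Otherwise, let $(x,y)$ be a unit eigenvector of $\mathcal K^{-1}$ for the eigenvalue $R$, and put $t=\|y\|^2$. Applying (1.1) to this vector gives

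$$R_\gamma^2\ge R^2-\gamma(2R-\gamma)t.$$

This proves (3.3) if $t\le(R-\gamma)/(2R-\gamma)$.

Suppose that $t$ is larger. From $H^Tx=(RI+Z)y$ we get $x^THy\ge Rt$. Hence $t<1$ and $\|Hy\|^2\ge R^2t^2/(1-t)$. Applying (1.1) to $(0,y)$ gives

$$R_\gamma^2\ge\frac{R^2t}{1-t}+\gamma^2\ge R(R-\gamma)+\gamma^2,$$

which is again (3.3).

It follows that $R_\gamma\ge(R+\gamma)/2$ and $R_\gamma\ge\sqrt3R/2$ for all $\gamma\ge0$. This proves the first inequality in (3.2), and the second for $\gamma'=0$. For general $\gamma'$, replace $\mathcal K$ by $\mathcal K(\gamma')$. Sharpness is shown in section 4.2. ∎

The concluding section of [8] describes $\kappa_2(\mathcal K(\gamma))$ as increasing in $\gamma$. For semidefinite $A$ this is true up to the factor $\sqrt3/2$, but not exactly.

Proposition 3.3 also shows how the choice $\gamma_0=\|A\|/\|B\|^2$ suggested in [8] affects $\kappa_2(\mathcal K(\gamma))$ for semidefinite $A$. Since $\gamma_0b^2\le M$, (1.2) and (3.2) give

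$$\frac14\Big(1+\frac{\gamma_0}R\Big)\le\frac{\kappa_2(\mathcal K(\gamma_0))}{\kappa_2(\mathcal K)}\le2\Big(1+\frac{\gamma_0}R\Big).$$

If $\|A\|\le\|B\|$, then $\gamma_0\le1/b\le\|H\|\le R$. In that case $\kappa_2(\mathcal K(\gamma_0))$ is within a factor $8/\sqrt3$ of its infimum over $\gamma\ge0$. Without such a scaling the loss is unbounded: for $A=\operatorname{diag}(1,0)$ and $B=(0,\epsilon)^T$ with $0<\epsilon<1$, we have $\gamma_0/R=1/\epsilon$.

## 4. Examples

### 4.1. A prescribed spectrum

Let $n=p=2$, let $\mathcal K$ have the eigenvalues $\pm1,\pm2$, and let $\gamma=1$. Theorem 2.4 gives the following exact ranges.

| Quantity | Minimum | Maximum |
|---|---|---|
| $\lambda_1(1)$ | $(3+\sqrt{17})/2\approx3.562$ | $2+2\sqrt2\approx4.828$ |
| $\lambda_2(1)$ | $(1+\sqrt5)/2\approx1.618$ | $2$ |
| $\nu_1(1)$ | $2\sqrt2-2\approx0.828$ | $1$ |
| $\nu_2(1)$ | $(\sqrt{17}-3)/2\approx0.562$ | $(\sqrt5-1)/2\approx0.618$ |

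By comparison, Weyl's inequalities applied to (1.1) give only $1/2\le\nu_2(1)\le1$.

The individual ranges confine the product $\lambda_1(1)\lambda_2(1)$ to approximately $[5.76,\,9.66]$. Theorem 2.8 gives its exact range, which is approximately $[7.12,\,7.81]$.

### 4.2. Sharpness of Proposition 3.3

Let $A=\operatorname{diag}(0,t,1/t)$, $B=(1,0,0)^T$ and $\gamma=t\ge1$. Then $M=R=t$ and $b=1$, so $(M+\gamma b^2)(R+\gamma)=4t^2$. On the other hand, $\kappa_2(\mathcal K(\gamma))=\frac14(t+\sqrt{t^2+4})^2$. The ratio tends to $1/4$ as $t\to\infty$.

Next let $A=\operatorname{diag}(vv^T,\epsilon^{-3})$ with $v=(\sqrt2,-1/\epsilon)^T$, and let $B=(0,1/\epsilon,0)^T$. The blocks of $\mathcal K^{-1}$ are

$$G=\operatorname{diag}(1/2,0,\epsilon^3),\qquad H=(1/\sqrt2,\epsilon,0)^T,\qquad Z=0.$$

For fixed $\gamma$ and small $\epsilon$ we have $\|\mathcal K(\gamma)\|=\epsilon^{-3}$. As $\epsilon\to0$,

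$$\|\mathcal K(\gamma)^{-1}\|\to\left\|\begin{pmatrix}1/2&1/\sqrt2\\1/\sqrt2&-\gamma\end{pmatrix}\right\|.$$

This limit is $1$ for $\gamma=0$ and $\sqrt3/2$ for $\gamma=1/2$. Hence $\kappa_2(\mathcal K(1/2))/\kappa_2(\mathcal K)\to\sqrt3/2$.

## 5. Concluding remarks

In [8], direct sums of blocks of orders one and two describe a matrix congruent to $\mathcal K(\gamma)$. We have shown that, for a prescribed spectrum of $\mathcal K$, such direct sums give the exact extremes of each eigenvalue of $\mathcal K(\gamma)$ and of the leading products of eigenvalues. This holds for every symmetric $A$ with $\mathcal K$ nonsingular and every $\gamma\ge0$. The trace formula explains the joint bounds: a general matrix has a substitute for the count of pairs in a model, and this substitute lies between the counts for the aligned and the reversed models.

Some questions remain. We have not characterized the set of all attainable spectra of $\mathcal K(\gamma)$. Nor have we found the exact range of the condition number when the whole spectrum of $\mathcal K$ is prescribed, since the largest and smallest moduli need not be extremal for the same matrix. Finally, the proof of the trace formula involves only the two matrices $A$ and $BB^T$, and it does not cover an augmentation $BWB^T$ with a general weight $W$.
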